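\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assert}{Assertion}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ent}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{When static feedback attains the null controllable region of a single-input linear system under bounds on the control and its derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stabilizable single-input linear system, possibly exponentially unstable, and static feedback laws whose control signal and its first $p\geq1$ time derivatives obey prescribed bounds along every closed-loop trajectory. The domain of attraction of such a law lies in the null controllable region defined by the same bounds. We prove that it can be made to contain any compact subset of that region, for every choice of the bounds, if and only if either the system has at most one unstable eigenvalue, or all its unstable eigenvalues are real and $p\leq2$. In these cases the feedback can be taken smooth, and stabilization is global with respect to the other modes. With two or more unstable eigenvalues, all real, and $p\geq3$, the property fails for all bounds. With a non-real unstable eigenvalue, it fails for all sufficiently fast actuators. We also show that no fixed fraction of the region can be guaranteed over all unstable oscillators and all magnitude and rate bounds.
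\end{abstract}

\begin{keyword}
Null controllable region \sep Static feedback \sep Rate saturation \sep Unstable systems \sep Total positivity.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Limits on the size and speed of an actuator determine from which states a plant can be recovered. For a stabilizable linear time-invariant (LTI) plant without exponentially unstable modes, a limit on size excludes no state. A bounded, globally stabilizing feedback was built by Teel \cite{Teel} for integrator chains, and by Sussmann, Sontag and Yang \cite{SSY} in general. Laporte, Chaillet and Chitour \cite{LCC1} asked whether a \emph{static} feedback can, in addition, keep the first $p$ time derivatives of the control signal below prescribed values. They gave a positive answer for integrator chains and skew-symmetric systems, and then in \cite{LCC2} for all the plants covered by \cite{SSY}.

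These results leave out exponentially unstable plants, for which rate limits are most dangerous \cite{Stein}. Such plants cannot be stabilized globally, and the natural target is the null controllable region. When only the magnitude of the control is bounded, this region and stabilization on its compact subsets are well understood; see Hu and Lin \cite{HuLin} and the set-theoretic methods surveyed in \cite{Blanchini}. Under magnitude and rate bounds, regional stability has been obtained by anti-windup compensation \cite{Barbu} and by matrix inequalities \cite{Gomes,Galeani}. In those works the rate limit is enforced by a dynamic element, which remembers the current value of the control. A static law has no such memory: all the trajectories that visit a state must use the same control there. To our knowledge, it was not known when this restriction reduces the achievable domain of attraction.

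In this paper we determine the single-input plants and the orders $p$ for which nothing is lost, whatever the bounds. As in \cite{LCC1,LCC2}, the bounds are imposed along every closed-loop trajectory. With at most one unstable mode, static feedback loses nothing, for any $p$. With any number of unstable modes, all real, it loses nothing under bounds on the magnitude, rate and acceleration of the control. There is no other case. With two or more unstable modes, all real, a bound on the third derivative causes a loss, however large that bound is. An unstable oscillation causes a loss already for $p=1$, for all sufficiently fast actuators. The positive part contains the single-input existence results of \cite{LCC1,LCC2}, although our feedback is not given in closed form.

The positive part rests on a comparison property, in the spirit of Kolmogorov's comparison theorem \cite{Kolmogorov}: for $p\leq2$, an extremal control crosses any other admissible control only a few times. Together with total positivity \cite{Karlin}, this shows that suitably filtered extremal controls are generated by one Lipschitz function of the state. The use of sign changes to obtain an invariant graph is familiar from scalar parabolic equations \cite{Brunovsky}. The obstruction for $p\geq3$ is related to the junction phenomena found by Robbins \cite{Robbins} for third-order state constraints.

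Section \ref{sec:results} states the problem and the main results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:examples} treats two planar examples. The second one shows that the loss can be arbitrarily large.

\medskip
\noindent\textbf{Notations.} The set of integers between $m$ and $k$ is $\ent{m}{k}$. We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $*$ for convolution, and $\one_I$ for the indicator function of $I$. An eigenvalue is \emph{unstable} if its real part is positive. Eigenvalues are counted with algebraic multiplicity. GAS stands for globally asymptotically stable.

\section{Statement of the main results}\label{sec:results}

\subsection{Problem statement}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+bu,\qquad x\in\R^n,\quad u\in\R,
\end{equation}
where $(A,b)$ is stabilizable. Let $p\geq1$ be an integer and let $(R_j)_{0\leq j\leq p}$ be positive constants.

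\begin{defi}[\cite{LCC1,LCC2}]\label{def:pb}
A function $\nu\in C^p(\R^n,\R)$ is a \emph{$p$-bounded feedback law by $(R_j)_{0\leq j\leq p}$} if, along each solution of $\dot x=Ax+b\nu(x)$, the signal $u(t)=\nu(x(t))$ satisfies $|u^{(j)}(t)|\leq R_j$ for all $t\geq0$ and $j\in\ent{0}{p}$.
\end{defi}

Let $\U$ be the set of $u\in C^{p-1}(\R,\R)$ such that $u^{(p-1)}$ is Lipschitz and $|u^{(j)}|\leq R_j$ for $j\in\ent{0}{p}$ (almost everywhere for $j=p$). This set is convex, symmetric, invariant under time shifts, and compact for locally uniform convergence. A $p$-bounded law is bounded, so its trajectories are defined on all of $\R$. Since every point of a trajectory is an initial condition, its control signals belong to $\U$.

Choose coordinates $x=(x_+,x_0,x_-)$ in which $A=\mathrm{diag}(A_+,A_0,A_-)$ and $b=(b_+,b_0,b_-)$, the eigenvalues of the three blocks having positive, zero and negative real parts respectively. Let $d$ be the size of $A_+$, and set
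\[
L(u):=-\int_0^\infty e^{-A_+t}b_+u(t)\,dt .
\]
Under a bounded input $u$, the component $x_+$ is bounded for $t\geq0$ if and only if $x_+(0)=L(u)$. In that case $x_+(t)=L(u(t+\cdot))$. The set $L(\U)$ is compact, convex and symmetric, and it has nonempty interior because $(A_+,b_+)$ is controllable. The \emph{null controllable region} is
\[
\C:=\C_+\times\R^{n-d},\qquad \C_+:=\operatorname{int}L(\U).
\]
A domain of attraction is open, so that of any stabilizing $p$-bounded law is contained in $\C$.

\begin{remark}
Every point of $\C$ can be driven asymptotically to the origin by an open-loop control in $\U$. Indeed, slow cutoffs show that the compactly supported elements of $\U$ form a dense convex subset of $\U$. Its image under $L$ therefore contains $\C_+$, and $x_+$ can be brought to zero in finite time. Afterwards, apply $P_+(d/dt)(\psi*v)$, where $P_+$ is the characteristic polynomial of $A_+$, $\psi$ is a fixed narrow mollifier, and $v$ has compact support. This input returns $x_+$ to zero. Since $P_+(A_0)$ is invertible and $(A_0,b_0)$ is controllable with arbitrarily small inputs, it can bring $x_0$ to zero with $\sup|v|$ as small as desired.
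\end{remark}

\begin{defi}
The region $\C$ is \emph{attained} if each compact subset of $\C$ lies in the domain of attraction of the origin under some $p$-bounded feedback law by $(R_j)_{0\leq j\leq p}$ that makes the origin asymptotically stable.
\end{defi}

\begin{pb}
For which pairs $(A,b)$ and which integers $p$ is $\C$ attained for every family of bounds $(R_j)_{0\leq j\leq p}$?
\end{pb}

The setting of \cite{LCC1,LCC2} is $d=0$, where $\C=\R^n$.

\subsection{Systems for which the region is attained}

\begin{theo}\label{th:pos}
Let $(A,b)$ be stabilizable and $p\geq1$. Assume that either $d\leq1$, or $p\leq2$ and all the unstable eigenvalues of $A$ are real. Then, for all positive constants $(R_j)_{0\leq j\leq p}$ and every compact set $K\subset\C_+$, there is a $p$-bounded feedback law by $(R_j)_{0\leq j\leq p}$, of class $C^\infty$, for which the origin is asymptotically stable with a domain of attraction containing $K\times\R^{n-d}$.
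\end{theo}

The proof is given in Section \ref{sec:pos}. Repeated eigenvalues are allowed, and nothing is assumed about the eigenvalues on the imaginary axis. The bounds hold along all trajectories, including those that diverge.

\subsection{Systems for which the region is not attained}

\begin{theo}\label{th:neg}
Let $(A,b)$ be stabilizable, let $p\geq1$, and let $(R_j)_{0\leq j\leq p}$ be any positive constants.
\begin{enumerate}
\item[(i)] If $d\geq2$, all the unstable eigenvalues of $A$ are real, and $p\geq3$, then $\C$ is not attained.
\item[(ii)] If $A$ has a non-real unstable eigenvalue, there is $\sigma_0>0$ such that, for every $\sigma\geq\sigma_0$, the region associated with the bounds $(\sigma^jR_j)_{0\leq j\leq p}$ is not attained.
\end{enumerate}
\end{theo}

The parameter $\sigma$ is the speed of the actuator. The proof is given in Section \ref{sec:neg}. Together, the two theorems solve the Problem.

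\begin{cor}
Let $(A,b)$ be stabilizable and $p\geq1$. The null controllable region of \eqref{sys} is attained for every family of bounds if and only if either $A$ has at most one unstable eigenvalue, or all its unstable eigenvalues are real and $p\leq2$.
\end{cor}

\begin{remark}
We do not know whether the restriction to large $\sigma$ in (ii) can be removed. Note also that Theorem \ref{th:neg} relies on Definition \ref{def:pb}, which constrains all trajectories and not only those issued from the given compact set. Proposition \ref{prop:osc} below gives an obstruction that holds for slow actuators and involves a single forward trajectory.
\end{remark}

\section{Proof of main results}\label{sec:proofs}

Both proofs use the space
\[
E:=\{g_c:\ c\in\R^d\},\qquad g_c(t):=c^Te^{-A_+t}b_+,\qquad \norm{g_c}:=\norm{c}.
\]
By controllability, $E$ is the $d$-dimensional space of solutions of $P_+(-d/dt)g=0$, where $P_+$ is the characteristic polynomial of $A_+$. It is invariant under shifts. If the spectrum of $A_+$ is real, Rolle's theorem shows that a nonzero element of $E$ has at most $d-1$ real zeros, counted with multiplicity. Applying the same fact to a factor of $P_+$ of degree $k+1$, we see that any $k\leq d-1$ distinct points are then the only zeros, all simple, of some element of $E$.

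\subsection{Systems for which the region is attained}\label{sec:pos}

A measurable function $f$ on $\R$ \emph{displays} an alternating sequence of signs $(\epsilon_0,\dots,\epsilon_k)$ if there are sets of positive measure $I_0<\dots<I_k$ with $\epsilon_if>0$ on $I_i$. The supremum of such $k$ is the number of sign changes $S(f)$, with $S(0):=0$. We write $f\prec h$ if $h$ displays every sequence that $f$ displays.

We read a pair $(f_-,f_+)$ as one function on two copies of $\R$, the first placed before the second, and use the same notation for pairs. If $f_-\prec h_-$ and $f_+\prec h_+$, then $(f_-,f_+)\prec(h_-,h_+)$.

For $M>0$, consider the probability density
\[
F(t):=\frac{M}{\pi\cosh(Mt)} .
\]
It is a P\'olya frequency function. Hence convolution with $F$ does not increase the number of sign changes, and it preserves the order of the signs when it preserves their number. In our notation this reads as follows.

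\begin{lem}[\cite{Schoenberg}, {\cite[Chapter 5]{Karlin}}]\label{lem:vd}
If $f$ is measurable and $e^{-\mu|t|}f(t)$ is bounded for some $\mu<M$, then $F*f\prec f$.
\end{lem}

The next lemma is the source of the condition $p\leq2$.

\begin{lem}\label{lem:comp}
Let $p=2$ and let $\gamma\in L^1(\R)$ be real analytic and nonzero. If $u$ maximizes $\int_\R\gamma u$ over $\U$, then $u-v\prec\gamma$ for every $v\in\U$.
\end{lem}

\begin{proof}
Let $w:=u-v$, and suppose that $\epsilon_iw(s_i)>0$ for points $s_0<\dots<s_k$ and alternating signs $\epsilon_i$. Starting from $s_i$, move in the direction in which $\epsilon_iw$ increases until $\dot w$ vanishes. Call $t_i\in[-\infty,\infty]$ the point reached. Then $\epsilon_iw\geq\epsilon_iw(s_i)$ between $s_i$ and $t_i$, so $t_0<\dots<t_k$. Moreover, $\dot w(t_i)=0$ when $t_i$ is finite. Put $t_{-1}:=-\infty$, $t_{k+1}:=\infty$, and $\Gamma(t):=\int_{-\infty}^t\gamma$ for $t\in[-\infty,\infty]$. We claim that
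\begin{equation}\label{zigzag}
\max_{[t_i,t_{i+1}]}\epsilon_i\Gamma>\min_{[t_{i-1},t_i]}\epsilon_i\Gamma,\qquad i\in\ent{0}{k}.
\end{equation}
This implies the lemma. Indeed, let $r_i$ maximize $\epsilon_i\Gamma$ on $[t_i,t_{i+1}]$, with $\epsilon_{-1}:=-\epsilon_0$. By \eqref{zigzag}, $r_{i-1}<r_i$ and $\epsilon_i\gamma>0$ somewhere in $(r_{i-1},r_i)$.

To prove \eqref{zigzag}, we may assume by symmetry that $\epsilon_i=1$. Let $(\alpha,\beta)$ be the component of $\{u>-R_0\}$ containing $s_i$. Set $a:=\max(\alpha,t_{i-1})$ and $a':=\min(\beta,t_{i+1})$. Call a function an \emph{admissible slope} if it is $R_2$-Lipschitz and bounded by $R_1$.

We first show that, if $t_i>-\infty$, there is a nonzero $\phi^-\geq0$, compactly supported in $(a,t_i)$, such that $\dot u-\phi^-$ is an admissible slope. If not, then on each $[c,e]\subset(a,t_i)$ the function $\dot u$ is the least admissible slope with its end values:
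\begin{equation}\label{least}
\dot u(t)=\max\{-R_1,\ \dot u(c)-R_2(t-c),\ \dot u(e)-R_2(e-t)\}.
\end{equation}
If $a=-\infty$, this gives $\dot u=-R_1$ on arbitrarily long intervals, which is impossible. So $a$ is finite, and \eqref{least} holds with $c=a$ and $e=t_i$. Since $\dot v(t_i)=\dot u(t_i)$,
\[
\dot v(t)\geq m(t):=\max\{-R_1,\ \dot u(t_i)-R_2(t_i-t)\},\qquad t\in[a,t_i].
\]
There are two cases.
\begin{itemize}
\item If $a=t_{i-1}$, then also $\dot v(t)\geq\dot u(a)-R_2(t-a)$. Hence $\dot w\leq0$ on $[a,t_i]$, and $w(t_i)\leq w(t_{i-1})<0$.
\item If $a=\alpha$, then $u(a)=-R_0$ and $\dot u(a)=0$. As $m$ is nondecreasing, there is $c\in[a,t_i]$ such that $\dot u\leq0$ on $(a,c)$ and $\dot u=m\leq\dot v$ on $(c,t_i)$. Hence $w(t_i)\leq w(c)\leq-R_0-v(c)\leq0$.
\end{itemize}
Both contradict $w(t_i)>0$, so $\phi^-$ exists. By time reversal, if $t_i<\infty$, there is a nonzero $\phi^+\geq0$, compactly supported in $(t_i,a')$, such that $\dot u+\phi^+$ is an admissible slope.

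Let $\pi^\pm$ be the probability measures with densities proportional to $\phi^\pm$. If $t_i=-\infty$, take instead for $\pi^-$ the unit mass at $-\infty$, and if $t_i=\infty$, take for $\pi^+$ the unit mass at $\infty$. Set
\[
H(t):=\pi^-([-\infty,t])-\pi^+([-\infty,t])\in[0,1].
\]
On the support of $H$, the function $u+R_0$ has a positive lower bound. For finite $t_i$, this holds because the support is a compact subset of $(\alpha,\beta)$. For infinite $t_i$, use in addition that $u+R_0\geq w\geq w(s_i)$ between $s_i$ and $t_i$. Therefore $u-\varepsilon H\in\U$ for small $\varepsilon>0$, and optimality gives
\[
0\leq\int_\R\gamma H=\int\Gamma\,d\pi^+-\int\Gamma\,d\pi^- .
\]
At least one of $\pi^\pm$ has a continuous density, and $\Gamma$ is constant on no interval. This proves \eqref{zigzag}.
\end{proof}

The following estimate says that a filtered signal with few sign changes cannot concentrate near one instant. It will provide the Lipschitz constant of the feedback.

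\begin{lem}\label{lem:remez}
Given $d\geq1$ and $M>0$, there is $\Lambda>0$ such that, for every bounded measurable $v$ with $S(v)\leq d-1$, every $g\in E$ of norm one, and $J=[-1,0]$ or $J=[0,1]$,
\[
|(F*v)(0)|\leq\Lambda\int_J|g|\,|F*v| .
\]
\end{lem}

\begin{proof}
With $\zeta=e^{2Mt}$, $r=e^{2Ms}$ and $\rho(r)=v(s)/(\pi\sqrt r)$, we have
\[
(F*v)(t)=\sqrt\zeta\,f(\zeta),\qquad f(\zeta):=\int_0^\infty\frac{\rho(r)}{\zeta+r}\,dr .
\]
Let $\rho$ change sign at $r_1,\dots,r_k$, with $k\leq d-1$, and set $Q(\zeta):=\prod_i(\zeta+r_i)/(1+r_i)$. Then $Q(-r)\rho(r)$ has constant sign, and $|Q(-r)|\leq(1+r)^k$. As a polynomial in $\zeta$, the expression $Q(\zeta)-Q(-r)(1-\zeta)^k(1+r)^{-k}$ is divisible by $\zeta+r$. It follows that
\begin{equation}\label{stieltjes}
Q(\zeta)f(\zeta)=P(\zeta)\pm(1-\zeta)^k\int_{[0,\infty]}\frac{1+r}{\zeta+r}\,d\omega(r),
\end{equation}
where $P$ is a polynomial of degree less than $k$ and $d\omega=|Q(-r)\rho(r)|(1+r)^{-k-1}dr$ is a finite nonnegative measure.

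The inequality is homogeneous in $v$, so we may assume that the mass of $\omega$ and the norm of the coefficients of $P$ add up to one. Now let $r_i$ range over $[0,\infty]$, let $(P,\omega)$ range over all pairs normalized in this way, with the weak topology on measures on $[0,\infty]$, and let $g$ range over the unit sphere of $E$. These data form a compact set. The function $f$ defined by \eqref{stieltjes} depends continuously on them, locally uniformly on $(0,\infty)$.

This function is analytic and is never identically zero. Otherwise $P$ would vanish to order $k$ at $\zeta=1$, giving $P=0$ and then $\omega=0$. Hence the integral in the statement has a positive minimum on the compact set, while $|f(1)|$ is bounded.
\end{proof}

A uniformly small change of a feedback may destroy the bounds on the derivatives of its signals. Averaging along the flow restores them.

\begin{lem}\label{lem:avg}
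Let $\nu_0:\R^n\to\R$ be $\Lambda$-Lipschitz, and assume that all its closed-loop control signals lie in $\theta\U$ for some $\theta<1$. Let $\ell:=\norm A+\Lambda\norm b$ and let $\eta>0$ satisfy $\ell\eta<\ln2$. There is $\delta>0$ with the following property. Let $\kappa\in C^\infty(\R^n,\R)$ be $\Lambda$-Lipschitz, with $\kappa(0)=0$ and $\sup|\kappa-\nu_0|\leq\delta$, and let $\varphi_t$ be its closed-loop flow. Then, for a smooth probability density $\psi$ supported in $[-\eta,\eta]$, the map
\[
\Phi(y):=\int\psi(s)\varphi_s(y)\,ds
\]
is a diffeomorphism of $\R^n$ fixing the origin. It conjugates $\varphi_t$ to the closed-loop flow of a $C^\infty$ $p$-bounded feedback law by $(R_j)_{0\leq j\leq p}$.
\end{lem}

\begin{proof}
Fix $\psi$. By Gronwall's lemma, $\norm{D\Phi-I}\leq e^{\ell\eta}-1<1$, so $\Phi$ is a diffeomorphism of $\R^n$. Define $\nu$ by
\[
\nu(\Phi(y)):=\int\psi(s)\kappa(\varphi_s(y))\,ds .
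\]
System \eqref{sys} is linear and time-invariant. Hence $t\mapsto\Phi(\varphi_t(y))$ solves it with the input $u(t)=\nu(\Phi(\varphi_t(y)))$, which proves the conjugacy. Moreover,
\[
u^{(j)}(0)=(-1)^j\int\psi^{(j)}(s)\kappa(\varphi_s(y))\,ds .
\]
Let $u_0\in\theta\U$ be the signal generated by $\nu_0$ from $y$. Gronwall's lemma gives $|\kappa(\varphi_s(y))-u_0(s)|\leq\delta e^{\ell\eta}\leq2\delta$ for $|s|\leq\eta$. Thus $|u^{(j)}(0)|\leq\theta R_j+2\delta\norm{\psi^{(j)}}_{L^1}$, which is at most $R_j$ for small $\delta$, uniformly in $y$.
\end{proof}

We can now prove Theorem \ref{th:pos}. Mollification maps the class $\U$ with bounds $(R_0,R_1)$ into the class with bounds $(R_0,R_1,R_2)$, with a uniform error that tends to zero as $R_2\to\infty$. By convexity, $K$ lies in the region associated with the latter bounds when $R_2$ is large. So the case $p=1$ follows from the case $p=2$. We therefore assume that $d\leq1$, or that $p=2$ and $A_+$ has real spectrum.

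Fix a compact neighborhood $K'\subset\C_+$ of $K$. The next two assertions concern the unstable subsystem $\dot x=A_+x+b_+u$ on $\R^d$, with $d\geq1$. The first gives a feedback that respects the bounds and keeps $K'$ from escaping.

\begin{assert}\label{as:1}
There exist $\theta'<1$, a globally Lipschitz function $\nu_0:\R^d\to\R$, and a compact convex symmetric set $B$ containing $K'\cup\{0\}$ in its interior, such that:
\begin{enumerate}
\item[(a)] all closed-loop control signals of $\nu_0$ lie in $\theta'\U$;
\item[(b)] for $s\in[0,1]$, the set $sB$ is invariant, and $\nu_0(sx)=s\nu_0(x)$ for $x\in B$.
\end{enumerate}
\end{assert}

\begin{proof}
Let $\mu$ exceed the eigenvalues of $A_+$. Since $\sup|F*u-u|=O(1/M)$ uniformly on $\U$, we can fix $\theta<1$ and $M>\mu$ such that $B:=\theta L(F*\U)$ contains $K'\cup\{0\}$ in its interior.

Consider pairs $w=(w_-,w_+)$ of bounded measurable functions such that $e^{-\mu t}w_-(t)$ is bounded. The component $w_-$ will serve to define the feedback outside $B$. Let $y_w$ equal $F*w_-$ on $(-\infty,0)$ and $F*w_+$ on $(0,\infty)$, and set
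\[
X(w):=-\int_\R e^{-A_+t}b_+\,y_w(t)\,dt,\qquad U(w):=(F*w_+)(0)-(F*w_-)(0).
\]
Differentiation shows that
\begin{equation}\label{traj}
\frac{d}{dt}X(w(t+\cdot))=A_+X(w(t+\cdot))+b_+U(w(t+\cdot)).
\end{equation}

Suppose that $S(w)\leq d-1$. By Lemma \ref{lem:vd}, $S(y_w)\leq d-1$, so there is $g_c\in E$ of norm one with $g_cy_w\geq0$. Then $\int|g_c||y_w|=-c^TX(w)\leq\norm{X(w)}$. Applying Lemma \ref{lem:remez} to $w_-$ on $[-1,0]$ and to $w_+$ on $[0,1]$, we obtain
\begin{equation}\label{lip}
S(w)\leq d-1\quad\Longrightarrow\quad|U(w)|\leq\Lambda\norm{X(w)}.
\end{equation}

Fix $\theta'\in(\theta,1)$ and $\delta_0>0$ with $\delta_0\norm{F^{(j)}}_{L^1}\leq(\theta'-\theta)R_j$ for all $j\in\ent{0}{p}$. Define an increasing family of convex sets of pairs by
\[
\V_s:=\begin{cases}
\{0\}\times s\theta\U,&0\leq s\leq1,\\
\{w_-:\ |w_-|\leq m_s\}\times\theta\U,&s>1,
\end{cases}
\]
where $m_s(t):=\delta_0\min\{1,(s-1)e^{\mu t}\}$. Let
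\[
Z_s:=\{w\in\V_s:\ S(w-w')\leq d-1\ \text{ for all }w'\in\V_s\},\qquad Z:=\bigcup_{s\geq0}Z_s .
\]
The shift by $t$ maps $\V_s$ onto itself if $s\leq1$, and onto $\V_{1+(s-1)e^{\mu t}}$ if $s>1$. Hence $Z$ is invariant under shifts. Since the sets $\V_s$ are nested, the difference of any two elements of $Z$ has at most $d-1$ sign changes. By \eqref{lip}, the formula
\[
\nu_0(X(w)):=U(w),\qquad w\in Z,
\]
defines a $\Lambda$-Lipschitz function on $X(Z)$.

We next show that $X(Z)=\R^d$. For $c\neq0$,
\[
-c^TX(w)=\int_\R\gamma_-w_-+\int_\R\gamma_+w_+,\qquad\gamma_\pm:=F*(g_c\one_{\{\pm t>0\}}).
\]
The functions $\gamma_\pm$ are analytic, and $S(\gamma_-,\gamma_+)\leq S(g_c)\leq d-1$ by Lemma \ref{lem:vd}. The function $\gamma_+$ is integrable, and it is nonzero because the Fourier transform of $F$ has no real zero. The matrix $\int F(s)e^{A_+s}ds$ has positive eigenvalues, so $\gamma_-+\gamma_+=F*g_c$ is a nonzero element of $E$. Hence $\int|\gamma_-|=\infty$.

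It follows that the compact convex sets $B_s:=X(\V_s)$ have support functions that are continuous in $s$, vanish at $s=0$, and tend to infinity in each direction as $s\to\infty$. Every nonzero point $x$ therefore lies on the boundary of some $B_s$.

Let $x=X(w)\in\partial B_s$, with $s>0$ and $w\in\V_s$. Then $w$ maximizes $-c^TX$ over $\V_s$ for some $c\neq0$, and each component maximizes its own integral. Let $w'\in\V_s$. We have $w_--w_-'\prec\gamma_-$, because either $w_-=w'_-=0$ or $w_-=m_s\sign\gamma_-$. We also have $w_+-w_+'\prec\gamma_+$. For $p=2$ this is Lemma \ref{lem:comp}, with rescaled bounds. For $d=1$ it holds because $\gamma_+$ has constant sign and $w_+$ is the extreme admissible constant of that sign. Thus $w\in Z_s$. This proves that $\partial B_s\subset X(Z_s)$ and $X(Z)=\R^d$.

By \eqref{traj}, the closed-loop trajectory of $\nu_0$ through $X(w)$, for $w\in Z$, is $t\mapsto X(w(t+\cdot))$. Its control signal is $F*w_+-F*w_-\in\theta'\U$, which proves (a). For $s\leq1$ we have $B_s=sB$, and $Z_s=sZ_1$ is invariant under shifts. This gives (b).
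\end{proof}

The second assertion makes the origin attractive and the feedback linear near it, at a uniformly small cost. It uses a slow state-dependent scheduling, as in \cite{Megretski}.

\begin{assert}\label{as:2}
There exist $\Lambda'>0$ and a row vector $k_+$, with $A_++b_+k_+$ Hurwitz, such that the following holds. For every $\delta>0$ there is a $\Lambda'$-Lipschitz feedback $\kappa_+:\R^d\to\R$ such that $\sup|\kappa_+-\nu_0|\leq\delta$, $\kappa_+(x)=k_+x$ near the origin, and $K'$ lies in the domain of attraction of the origin.
\end{assert}

\begin{proof}
Let $h$ be the positively homogeneous extension of $\nu_0|_B$. It is $\Lambda$-Lipschitz. Let $N$ be the norm with unit ball $B$. By (b), $N$ is nonincreasing along the solutions of $\dot y=A_+y+b_+h(y)$.

By pole placement, there are a row vector $k_\varepsilon$ and an invertible matrix $T_\varepsilon$, smooth in $\varepsilon\geq0$, such that
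\[
T_\varepsilon(A_+-\varepsilon I)=(A_++b_+k_\varepsilon)T_\varepsilon,\quad T_\varepsilon b_+=b_+,\quad k_0=0,\quad T_0=I.
\]
In the coordinates $y=T_\varepsilon^{-1}x$, the feedback $k_\varepsilon x+a\,h(T_\varepsilon^{-1}x)$ gives
\[
\dot y=(A_+-\varepsilon I)y+a\,b_+h(y).
\]
For $a=1$, homogeneity yields $N(y(t))\leq e^{-\varepsilon t}N(y(0))$. For $\varepsilon=\bar\varepsilon:=1+\norm{A_+}+\Lambda\norm{b_+}$ and $a\in[0,1]$, we have $\norm{y(t)}\leq e^{-t}\norm{y(0)}$.

Given $\varepsilon\in(0,\bar\varepsilon)$, move the two parameters linearly from $(\varepsilon,1)$ to $(\bar\varepsilon,1)$, and then to $(\bar\varepsilon,0)$. We obtain feedback laws $h_r$, $r\in[0,1]$, with $h_1(x)=k_+x$ and $k_+:=k_{\bar\varepsilon}$. There is $\Lambda_1$, independent of $\varepsilon$, such that each $h_r$ is $\Lambda_1$-Lipschitz and
\[
|h_r(x)-h_{r'}(x)|\leq\Lambda_1|r-r'|\,\norm x .
\]
There is also a time $T$, depending on $\varepsilon$, such that $\norm{x(T)}\leq\norm{x(0)}/4$ under each $h_r$.

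For $\rho,\beta\in(0,1)$, set $\bar h(0):=0$ and
\[
\bar h(x):=h_{r(x)}(x),\qquad r(x):=\min\{1,\max\{0,\beta\ln(\rho/\norm x)\}\}.
\]
The function $\bar h$ is $2\Lambda_1$-Lipschitz. It equals $h_0$ for $\norm x\geq\rho$ and $k_+x$ near the origin. Along its trajectories, $\ln\norm x$ has bounded derivative, so $r(x)$ varies by $O(\beta)$ during a time $T$. For small $\beta$, Gronwall's lemma gives $\norm{x(T)}\leq\norm{x(0)}/2$ for all trajectories. The origin is then GAS under $\bar h$.

Choose $s_0<s_1<1$ with $K'\subset\operatorname{int}(s_0B)$, and a Lipschitz cutoff $\chi$ equal to $1$ on $s_1B$ and to $0$ outside $B$. Let $\kappa_+:=\chi\bar h+(1-\chi)\nu_0$. On $B$ we have $|\bar h-\nu_0|=O(\varepsilon+\rho)$. This gives both the uniform approximation and a Lipschitz constant independent of $\varepsilon$, $\rho$ and $\beta$.

For small $\varepsilon$ and $\rho$, the set $T_\varepsilon(s_0B)$ lies in $s_1B$, and its interior contains $K'$ and the ball $\{\norm x\leq\rho\}$. It is positively invariant under $\bar h$, since $N(T_\varepsilon^{-1}x)$ decreases outside that ball. As $\kappa_+=\bar h$ on this set, it lies in the domain of attraction of $\kappa_+$.
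\end{proof}

It remains to stabilize the other modes and to restore the bounds. In what follows, the terms attached to an absent block of $A$ are omitted; in particular $\nu_0=\kappa_+=0$ if $d=0$.

The spectra of $A_0$ and $A_++b_+k_+$ are disjoint, so there is a matrix $\Sigma$ with $A_0\Sigma-\Sigma(A_++b_+k_+)=b_0k_+$. Under the input $u=k_+x_++v$, the variable $\xi:=x_0+\Sigma x_+$ satisfies
\[
\dot\xi=A_0\xi+(b_0+\Sigma b_+)v .
\]
This system is controllable, being a quotient of a controllable one, and its spectrum is imaginary. By \cite{SSY}, it is made GAS by a feedback $k(\xi)$ built from finitely many linear maps and saturations, and the saturation function can be chosen to be $\tanh$. Thus $k$ is smooth, bounded and globally Lipschitz, with $k(0)=0$. For each $\delta_1>0$, the feedback $\delta_1k(\xi/\delta_1)$ also gives GAS, and has the same Lipschitz constant.

Let $\tilde\kappa_+$ be the convolution of $\kappa_+$ with an even mollifier of small support, and define
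\[
\kappa(x):=\tilde\kappa_+(x_+)+\delta_1k(\xi/\delta_1).
\]
Let $D$ be a closed ball centered at the origin, on a neighborhood of which $\kappa_+$ is linear. Since $K'$ is a compact subset of the domain of attraction of $\kappa_+$, every solution starting in $K'$ eventually remains in $D$ under any sufficiently small bounded input perturbation. Take $\delta_1$ and the support of the mollifier so small that $\kappa-\kappa_+$ is such a perturbation and $\tilde\kappa_+=\kappa_+$ on $D$.

While $x_+\in D$, the closed loop of $\kappa$ is a cascade: the GAS system in $\xi$ drives the Hurwitz linear systems in $x_+$ and $x_-$. Hence the origin is asymptotically stable under $\kappa$, and it attracts $K'\times\R^{n-d}$.

The smooth feedback $\kappa$ can be made uniformly as close to $x\mapsto\nu_0(x_+)$ as we wish, with a fixed Lipschitz constant. In particular we may assume that $|\kappa|\leq R_0$. For $\eta\leq1$, the map $\Phi$ of Lemma \ref{lem:avg} then satisfies
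\[
\norm{\Phi(y)_+-y_+}\leq C\eta\,(1+\norm{y_+}),
\]
where $C$ depends only on $A_+$, $b_+$ and $R_0$. Fix $\eta$ small enough for Lemma \ref{lem:avg} to apply and for $\Phi(y)_+\in K$ to imply $y_+\in K'$. Then choose $\kappa$ within the distance $\delta$ given by that lemma. The resulting law $\nu$ is smooth and $p$-bounded by $(R_j)_{0\leq j\leq p}$. It makes the origin asymptotically stable, with a domain of attraction containing $\Phi(K'\times\R^{n-d})\supset K\times\R^{n-d}$. Theorem \ref{th:pos} is proved.

\subsection{Systems for which the region is not attained}\label{sec:neg}

Given $\tau\in\R$ and a continuous function $g$ integrable on $[\tau,\infty)$, we say that $u\in\U$ is \emph{$(g,\tau)$-optimal} if it maximizes $\int_\tau^\infty gu$ over $\U$. We say that $u$ is \emph{persistent} if, for each $\tau\geq0$, it is $(g_\tau,\tau)$-optimal for some $g_\tau\in E$ of norm one. Equivalently, the trajectory $L(u(\tau+\cdot))$ stays on $\partial\C_+$ for $\tau\geq0$.

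\begin{lem}\label{lem:pers}
If $\C$ is attained, then every nonzero $g\in E$ has a persistent $(g,0)$-optimal control.
\end{lem}

\begin{proof}
Let $\Omega_k\subset\C$ be domains of attraction of $p$-bounded laws such that each compact subset of $\C$ lies in $\Omega_k$ for large $k$. Write $g=g_c$, and let $z\in\partial\C_+$ maximize $-c^Tz$ over $L(\U)$. The segment from the origin to $(z,0,0)$ meets $\partial\Omega_k$ at a point $x^k$, and $x^k\to(z,0,0)$. The boundary of a domain of attraction is invariant, so the trajectory from $x^k$ stays in $\partial\Omega_k\subset\overline\C\setminus\Omega_k$.

Along a subsequence, the control signals converge locally uniformly to some $u\in\U$. The trajectories converge as well, and their limit stays in $\overline\C\setminus\C$. Its unstable component is bounded, so it equals $L(u(t+\cdot))$. Hence $L(u)=z$ and $u$ is persistent.
\end{proof}

We record three properties of a $(g,\tau)$-optimal control $u$, for $g\in E\setminus\{0\}$.
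\begin{enumerate}
\item[(P1)] If $u=R_0$ on an open subinterval of $[\tau,\infty)$, then $g\geq0$ there.
\item[(P2)] If $g\geq0$ on $[\tau,\infty)$, then $u=R_0$ there. The same holds on any interval $I\subset(\tau,\infty)$ on which $g\geq0$, provided that $u=R_0$ near the finite endpoints of $I$.
\item[(P3)] One has $\int_\tau^\infty g\dot u=0$. Also, $\int_a^{a'}g\dot u=0$ if $\tau<a<a'$ and $u$ is constant near $a$ and near $a'$.
\end{enumerate}
For (P1), subtract a small bump from $u$. For (P2), replace $u$ by $R_0$, on $\R$ or on $I$. For (P3), differentiate with respect to a time shift of $u$, applied on $\R$ or only on $[a,a']$.

The next two lemmas show that an optimal control which is close to saturation is exactly saturated. We work with $y=R_0-u$ and measure its size by
\[
\rho_y(t):=\max_{0\leq j<p}|y^{(j)}(t)|^{1/(p-j)} .
\]
The scaling argument is of the kind used for Fuller's problem \cite{ZB}.

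\begin{lem}\label{lem:steer}
There are $C_0\geq1$ and $\rho_0>0$, depending only on $p$ and the bounds, with the following property. Let $0<\rho\leq\rho_0$. Assume that $y\geq0$ and $y^{(p-1)}$ is $R_p$-Lipschitz on $[a,a+C_0\rho]$, and that $\rho_y(a)\leq\rho$. Then there is a function $\hat y$ on $[a,\infty)$, with the same derivatives of order less than $p$ as $y$ at $a$, such that $R_0-\hat y$ obeys the bounds defining $\U$, $0\leq\hat y\leq C_0\rho^p$, and $\hat y=0$ on $[a+C_0\rho,\infty)$. The same holds with time reversed.
\end{lem}

\begin{proof}
Replace $y$ by $\rho^{-p}y(a+\rho\,\cdot)$, whose derivatives of order less than $p$ are bounded by $1$ at $0$. Let $Y$ have the same initial derivatives and satisfy $Y^{(p)}=R_p\one_{[0,T_1]}$. If $C_0\geq T_1$, then $Y\geq y\geq0$ on $[0,T_1]$. For $T_1$ large, depending only on $p$ and $R_p$, all the numbers $Y^{(j)}(T_1)$ with $j<p$ are positive. On $[T_1,\infty)$, the function $Y$ is therefore a positive polynomial of degree less than $p$, with bounded coefficients.

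Let $\chi$ be a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $T_2\geq T_1$, the $p$-th derivative of $\chi(t/T_2)Y(t)$ is $O(1/T_2)$ on $[T_2,2T_2]$. Fix $T_2$ so that it is bounded by $R_p$, and undo the scaling. The derivatives of order $j<p$ of the resulting function are $O(\rho^{p-j})$, which gives the claim for $C_0$ large and $\rho_0$ small.
\end{proof}

\begin{lem}\label{lem:land}
Given $\ell>0$ and $H\geq1$, there is $\delta>0$ with the following property. Let $u$ be $(g,\tau)$-optimal, and let $J\subset[\tau,\infty)$ be a compact interval of length at least $\ell$ such that $0<\max_Jg\leq H\min_Jg$. If the mean value of $y=R_0-u$ on $J$ is at most $\delta$, then $u=R_0$ on the middle third of $J$.
\end{lem}

\begin{proof}
Call an interval $I$ of length $h$ \emph{good} if $\int_Iy\leq h^{p+1}$. Taylor's formula and the equivalence of norms on polynomials of degree less than $p$ give a constant $C_1\geq1$ such that $\rho_y\leq C_1h$ on every good interval.

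Suppose that two good subintervals of $J$, of length $h\leq\rho_0/C_1$, are separated by a gap $[a,a']$ of length at least $2C_0C_1h$. On this gap, replace $y$ by the functions that Lemma \ref{lem:steer} provides at its two ends, and by zero in between. Optimality gives
\begin{equation}\label{gap}
\int_a^{a'}y\leq C_2h^{p+1},\qquad C_2:=2HC_0^2C_1^{p+1}.
\end{equation}
Fix an integer $N\geq2^{p+1}C_2$, and suppose also that $a'-a\geq Nh$. By \eqref{gap}, one of the $N$ consecutive intervals of length $h/2$ starting at $a$ is good, and so is one of the $N$ such intervals ending at $a'$. We can thus halve $h$ while shortening the gap by at most $Nh/2$ at each end.

Let $h:=\min\{\rho_0/C_1,\ \ell/(12(N+C_0C_1))\}$ and $\delta:=h^p/12$. The first and last sixths of $J$ each contain at least $|J|/(12h)$ nonoverlapping intervals of length $h$, so each contains a good one. Iterate the previous step from these two intervals. The total shortening is at most $Nh\leq|J|/12$ at each end. All the gaps therefore contain the middle third of $J$, and are long enough for the iteration to continue. Letting the length of the good intervals tend to zero in \eqref{gap} completes the proof.
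\end{proof}

By symmetry, Lemma \ref{lem:land} also applies to $u+R_0$ on intervals where $g<0$. We now prove the two items of Theorem \ref{th:neg}.

\medskip
\noindent\emph{Proof of item (i).} Assume that $\C$ is attained. We begin by reducing to a two-dimensional space of weights.

The space $E$ has a basis of functions $t^ie^{-\lambda t}$. Let $f$ be the one that dominates as $t\to\infty$, and let $E'$ be the span of the others. Put $E_*:=E$ if $d$ is even and $E_*:=E'$ if $d$ is odd, and write $\dim E_*=2m+2$. Define
\[
V:=\{g\in E_*:\ g(i)=\dot g(i)=0\ \text{ for all }i\in\ent{1}{m}\}.
\]
A nonzero element of $E_*$ has at most $2m+1$ zeros. Hence $\dim V=2$, and a nonzero element of $V$ has at most one zero in $(-\infty,1)$, counted with multiplicity.

\begin{assert}\label{as:3}
There is $u\in\U$ such that $T:=\inf\{t\geq0:\ u=R_0\text{ on }[t,\infty)\}$ lies in $(0,1/2)$ and, for each $\tau\in[0,T)$, the control $u$ is $(g_\tau,\tau)$-optimal for some $g_\tau\in V$ of norm one.
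\end{assert}

\begin{proof}
For $z\in[0,1)$, let $g^z\in V$ be the element of norm one with $g^z(z)=0$ and $\dot g^z(z)>0$. It is negative before $z$, and positive after $z$ except at $1,\dots,m$. As $z\to0$, the $(g^z,0)$-optimal controls converge to $R_0$ locally uniformly on $[0,\infty)$, by compactness and (P2) applied to $g^0$. Apply Lemma \ref{lem:land} on $[1/4,3/4]$, and then (P2). We can thus fix $z>0$ such that, with $g:=g^z$, every $(g,0)$-optimal control equals $R_0$ on a neighborhood of $[1/2,\infty)$.

Let $g_k:=g-f/k$ for large integers $k$. By Lemma \ref{lem:pers}, there is a persistent $(g_k,0)$-optimal control $u_k$. Along a subsequence, $u_k$ converges to a $(g,0)$-optimal control $u$. By (P1), its time $T$ satisfies $z\leq T<1/2$. Lemma \ref{lem:land} shows that
\begin{equation}\label{rest}
\text{for each }a\in(T,\infty)\setminus\ent{1}{m},\quad u_k=R_0\text{ near }a\text{ for all large }k.
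\end{equation}

Fix $\tau\in[0,T)$, and let $u_k$ be $(g_{k,\tau},\tau)$-optimal with $\norm{g_{k,\tau}}=1$. Along a further subsequence, $g_{k,\tau}\to g_\tau$. Then $u$ is $(g_\tau,\tau)$-optimal, and $g_\tau\geq0$ on $(T,\infty)$ by (P1). It remains to see that $g_\tau\in V$.

Let $i\in\ent{1}{m}$ and $0<\eta<1/2$. Since $g_k(i)<0$, (P1) shows that $u_k$ is not identically $R_0$ on $[i-\eta,i+\eta]$. By \eqref{rest} and (P2), $g_{k,\tau}$ takes a negative value in that interval for large $k$. Letting $k\to\infty$ and then $\eta\to0$ gives $g_\tau(i)=0$. This zero is multiple, since $g_\tau\geq0$ near $i$.

Finally, let $d$ be odd and suppose that $g_\tau\notin E'$. Then $g_\tau/f$ has a positive limit at infinity. As $g_{k,\tau}/f\to g_\tau/f$ uniformly on $[1,\infty)$, there is $a>m+1$ such that $g_{k,\tau}>0$ on $[a,\infty)$ for all large $k$. By \eqref{rest} and (P2), $u_k=R_0$ on $[a,\infty)$. This contradicts (P1), because $g_k/f\to-1/k$ at infinity.
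\end{proof}

Let $y:=R_0-u$ and $\tau\in[0,T)$. The weight $g_\tau$ is nonnegative on $(T,\infty)$ by (P1), and it takes a negative value in $(\tau,T)$ by (P2). So its only zero in $(-\infty,1)$ is a point $\zeta\in(\tau,T]$, and $\dot g_\tau(\zeta)>0$. By compactness, the slopes of the unit elements of $V$ at their zeros in $[0,1/2]$ are bounded away from zero. Hence there is $\tau_0\in[0,T)$ such that $\dot g_\tau>0$ on $[\tau,T]$ whenever $\tau\in[\tau_0,T)$. For such $\tau$, (P3) and an integration by parts give
\[
-g_\tau(\tau)\,y(\tau)=\int_\tau^T\dot g_\tau\,y>0 .
\]
Thus $y>0$ on $[\tau_0,T)$.

Now fix $\tau$ close to $T$ and set
\[
q(t):=a+(T-t)(\zeta-t),\qquad a>0 .
\]
On $[\tau,T]$, the function $g_\tau$ has the sign of $t-\zeta$, so $\int_\tau^Tg_\tau q<0$ for small $a$. Let $\chi$ be a smooth cutoff equal to $1$ on $(-\infty,T]$. If it vanishes soon enough after $T$, then $\chi q\geq0$ on $[T,\infty)$ and
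\begin{equation}\label{better}
\int_\tau^\infty g_\tau\,\chi q<0 .
\end{equation}

Consider $\tilde y:=y+\varepsilon\chi q$ for small $\varepsilon>0$. It is nonnegative on $[\tau_0,\infty)$, because $q>0$ near $T$ and $y>0$ on $[\tau_0,T)$. Since $p\geq3$ and $q$ is quadratic, $\tilde y^{(p)}=y^{(p)}$ before $T$. After $T$, the function $\tilde y$ and its derivatives are $O(\varepsilon)$. Finally, $|y^{(j)}|\leq R_p(T-\tau)^{p-j}$ on $[\tau,T]$ for $j<p$.

Hence, for $\tau$ close to $T$ and then $\varepsilon$ small, $R_0-\tilde y$ obeys all the bounds on $[\tau,\infty)$, and $\rho_{\tilde y}(\tau)\leq\min\{\rho_0,(\tau-\tau_0)/C_0\}$. Lemma \ref{lem:steer}, with time reversed, extends its restriction to $[\tau,\infty)$ to an element of $\U$. By \eqref{better}, this control gives a larger integral against $g_\tau$ than $u$ does. This contradiction proves item (i).

\medskip
\noindent\emph{Proof of item (ii).} We use a weight that has one more zero than is needed to determine it. Write $e(t):=e^{-A_+t}b_+$.

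\begin{assert}\label{as:4}
There is $g\in E$ with simple zeros $0<z_1<\dots<z_d$ such that $e(z_2),\dots,e(z_d)$ are linearly independent.
\end{assert}

\begin{proof}
The space $E$ contains a function $g_*(t)=e^{-\alpha t}\sin\omega t$ with $\omega>0$. Let $Y$ be the span of the vectors $e(i\pi/\omega)=P^ib_+$, $i\geq1$, where $P:=e^{-A_+\pi/\omega}$. Its dimension $r$ satisfies $1\leq r\leq d-1$, since $g_*$ vanishes at all these times. Put $z_i:=i\pi/\omega$ for $i\leq r+1$. As $Y$ is a cyclic subspace of the invertible matrix $P$, the vectors $e(z_2),\dots,e(z_{r+1})$ form a basis of $Y$. For any $z_{r+2},\dots,z_d$, the function
\[
g(t):=\det\big(e(t),e(z_2),\dots,e(z_d)\big)
\]
belongs to $E$ and vanishes at $z_1,\dots,z_d$.

Each number $\dot g(z_i)$ is an analytic function of $(z_{r+2},\dots,z_d)$. We check that none vanishes identically, using that the values of $e$ on any interval span $\R^d$. For $i\leq r+1$, we have $\dot e(z_i)\notin Y$ because $\dot g_*(z_i)\neq0$, and the free points can be chosen to complete a basis. For $i>r+1$, we have $d-r\geq2$. There is then a point at which $e$ and $\dot e$ are independent modulo $Y$, since otherwise $e$ would stay on a line of $\R^d/Y$ during some interval. Take this point for $z_i$ and again complete a basis.

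A generic choice with $z_{r+1}<z_{r+2}<\dots<z_d$ therefore makes all the numbers $\dot g(z_i)$ nonzero. In particular $g\neq0$, which gives the independence.
\end{proof}

Take $\eta>0$ so small that the intervals $I_i:=[z_i-\eta,z_i+\eta]$ are disjoint, lie in $(0,\infty)$, and contain no other zero of $g$. Let $u$ be any Lipschitz function bounded by $R_0$ and equal to $R_0\sign g$ near their endpoints. Integration by parts gives, for $h\in E$,
\[
l_i(h):=\int_{I_i}h\dot u=\pm2R_0h(z_i)+O(\eta)\norm h ,
\]
uniformly in $u$. By Assertion \ref{as:4}, we can fix $\eta$ so that the linear forms $l_2,\dots,l_d$ are independent for every such $u$.

Now let $u$ be $(g,0)$-optimal for the bounds $(\sigma^jR_j)_{0\leq j\leq p}$. Every smooth compactly supported function bounded by $R_0$ is admissible for large $\sigma$. So the optimal value tends to $R_0\int_0^\infty|g|$, that is,
\[
\int_0^\infty|g|\,|R_0\sign g-u|\to0\qquad\text{as }\sigma\to\infty .
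\]
The function $u(\cdot/\sigma)$ is optimal for the bounds $(R_j)_{0\leq j\leq p}$ and the weight $g(\cdot/\sigma)$. For $\sigma\geq1$, this change of time lengthens intervals and preserves both mean values and ratios of weights. By Lemma \ref{lem:land}, there is $\sigma_0$ such that, for $\sigma\geq\sigma_0$, every such $u$ equals $R_0\sign g$ near the endpoints of the intervals $I_i$.

Suppose that $u$ is persistent, and let $0\leq\tau<z_2-\eta$. By (P3), both $g$ and $g_\tau$ are annihilated by $l_2,\dots,l_d$. Hence $g_\tau$ is a nonzero multiple of $g$. By (P3) again,
\[
\int_\tau^\infty g\dot u=0\qquad\text{for all }\tau\in[0,z_2-\eta).
\]
Differentiating in $\tau$ shows that $u$ is constant on $[0,z_2-\eta]$. But $u$ takes the values $R_0$ and $-R_0$ at the endpoints of $I_1$. So no $(g,0)$-optimal control is persistent, and by Lemma \ref{lem:pers} the region is not attained. This completes the proof of Theorem \ref{th:neg}.

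\section{Examples}\label{sec:examples}

\subsection{Two real unstable modes}

Let $n=d=2$, with real eigenvalues, and let $p=1$. The extremal controls behind Theorem \ref{th:pos} are then the saturated ramps $\pm u_s$, where
\[
u_s(t):=\max\{-R_0,\min\{R_0,R_1(t-s)\}\},\qquad s\in[-\infty,\infty].
\]
Indeed, for $v\in\U$ and $0\leq\theta<1$, the function $u_s-\theta v$ is negative before the ramp, increasing along it, and positive after it. It has the sign of some $g\in E$, so $L(u_s)\neq\theta L(v)$. Hence $L(u_s)\in\partial\C$. The curve $s\mapsto L(u_s)$ joins the two equilibria $\pm R_0A^{-1}b$, and together with its opposite it covers $\partial\C$.

A shifted ramp is again a ramp, so $\partial\C$ is made of trajectories, as Lemma \ref{lem:pers} requires. For the same plant and $p\geq3$, the proof of Theorem \ref{th:neg} shows that from some point of $\partial\C$ no admissible trajectory remains on $\partial\C$.

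\subsection{The unstable oscillator}

Consider, for $0<\alpha<1$, the system
\begin{equation}\label{osc}
\dot x_1=x_2,\qquad\dot x_2=-x_1+2\alpha x_2+u,\qquad|u|\leq R_0,\quad|\dot u|\leq1 .
\end{equation}

\begin{prop}\label{prop:osc}
For every $\theta\in(0,1)$ there exist $\alpha$, $R_0$ and a point $x^0\in\theta\C$ such that no locally Lipschitz static feedback drives $x^0$ asymptotically to the origin while respecting the two bounds of \eqref{osc} along that trajectory.
\end{prop}

\begin{proof}
Let $R_0\geq1$. The inputs $R_0$ and $-\cos t$ lie in $\U$, and their bounded responses are $(R_0,0)$ and $(\sin t,\cos t)/(2\alpha)$. By convexity,
\[
x^0:=\frac\theta3\Big(R_0,\frac1{2\alpha}\Big)\in\theta\C .
\]
Suppose that a closed-loop trajectory from $x^0$ converges to the origin and respects the bounds. It has no self-intersection. The function $v:=x_2$ satisfies
\begin{equation}\label{v}
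\ddot v-2\alpha\dot v+v=\dot u .
\end{equation}

Let $a(t):=\norm{(v(t),\dot v(t))}$. Comparison with the harmonic oscillator gives absolute constants $D$ and $\alpha_0$ such that, if $\alpha\leq\alpha_0$ and $a(t)\geq D$, the following holds on $[t,t+5\pi]$. The function $v$ has at least four zeros, and all its zeros are simple. The function $a$ stays within $1\%$ of $a(t)$. Between consecutive zeros of $v$, the coordinate $x_1$ varies by $2a(t)$, up to $1\%$.

Fix $\alpha\leq\min\{\alpha_0,\theta/(12D)\}$, so that $a(0)\geq2D$. Let $t_0<t_1<\cdots$ be the zeros of $v$, and let $d_k:=|x_1(t_{k+1})-x_1(t_k)|$. Then $d_0>3D$. The arc of the trajectory between $t_k$ and $t_{k+1}$ is a graph over an interval of the $x_1$-axis, and these arcs lie alternately below and above that axis. The equality $d_1=d_0$ would give a self-intersection, so two cases remain.

Assume that $d_1>d_0$. Suppose that $a(t_k)\geq D$ and $d_{k+1}>d_k\geq d_0$, which is true for $k=0$. The arcs number $k$ and $k+2$ lie on the same side of the axis, over overlapping intervals. They do not meet, so these intervals are strictly nested, which means that $d_{k+2}>d_{k+1}$. Also $a(t_{k+1})\geq0.99\,d_k/2.02\geq D$. By induction the sequence $(d_k)$ is infinite and increasing, which contradicts convergence.

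Assume that $d_1<d_0$. Join $x(t_2)$ to the first arc by a vertical segment. This segment and the first two arcs enclose a region that the trajectory enters at time $t_2$. It cannot leave, since $\dot x_1=x_2$ makes the segment an entrance. The region lies in the strip $|x_1-\theta R_0/3|\leq6\pi a(0)$. On the other hand, $(v,\dot v)$ is a bounded solution of \eqref{v}, both characteristic roots have positive real part, and $|\dot u|\leq1$. So $a(0)$ is bounded by a constant depending only on $\alpha$. For $R_0$ large, the strip does not contain the origin, which again contradicts convergence.
\end{proof}

\end{document}
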